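\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{thmtools, thm-restate}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nd}{\mathcal{N}_d}

\title{A Short Proof of the Square-Root Bound for the\\
Expected Real ED Degree of Polynomial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We study the real critical points of the distance from a test point to the
  decision boundary of a random polynomial neural network. Alexandr, Duan, and
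  Mont\'ufar proved that, for an infinitely wide shallow network with $n$ inputs
  and activation degree $d$, their expected number is at most $Cd^{n/2}$, where
  $C$ depends on $n$ and on the test point. We give a short proof. In homogeneous
  polar coordinates, the critical points become zeros of a smooth Gaussian field
  on a cube, with standard Gaussian values and derivatives of size $O(\sqrt d)$.
  The bound then follows from the area formula. Finally, we show that the
  constant can be chosen independently of the test point.

  \medskip
  \noindent\emph{MSC classes:} 60G15, 60D05, 14P10, 68T07
\end{abstract}

\section{Introduction}

Before a classifier is trusted with a safety-critical task, one would like to
certify that small changes to an input cannot alter its prediction. The largest
radius that can be certified at a test point is its distance to the decision
boundary. When the network is polynomial, this distance can be found by solving a
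polynomial system. The generic number of complex solutions is the Euclidean
distance (ED) degree of the boundary \citep{draisma}, but only the real solutions
are candidates for the nearest point.

\citet{adm} showed that, on average, the real solutions are far fewer. For a wide
shallow network with $n$ inputs and activation $t\mapsto t^d$, the ED degree has
order $d^n$. Their main probabilistic result, Theorem~3.11, bounds the expected
number of real solutions in the infinite-width limit by $O(d^{n/2})$. The proof
applies the Kac--Rice formula to the Lagrange system. It expands the kernel by
Isserlis' theorem, differentiates it to fourth order, estimates the conditional
law of the Hessian, and integrates out the multiplier. This leaves $2n$ improper
integrals, whose convergence is checked at the test point and at infinity.

We give a proof that needs none of these steps. It rests on two observations.
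First, in homogeneous polar coordinates around the test point, the critical
equations stay smooth and linearly independent both at that point and at infinity.
The problem therefore lives on a compact cube that does not depend on $d$. Second,
every second moment of the network is a second moment of a single neuron, so the
kernel never has to be computed. One application of the product rule shows that
each of the $n$ normalized equations varies at rate $O(\sqrt d)$, and the $n$ rates
multiply to $O(d^{n/2})$.

\subsection{Contributions}

The paper makes three contributions.
\begin{itemize}[leftmargin=*]
  \item In Section~\ref{sec:cube}, we rewrite the critical equations using one
  smooth orthonormal frame on a cube (Proposition~\ref{prop:frame}).

  \item In Section~\ref{sec:bound}, we use this frame to reprove the bound of
  \citet{adm} for every dimension, degree, and test point
  (Theorem~\ref{thm:main}). The complete proof is in Appendices~\ref{app:cube}
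  and~\ref{app:bound}. The only result it quotes is the area formula.

  \item In Section~\ref{sec:uniform}, we strengthen the bound by removing the
  dependence of the constant on the test point (Theorem~\ref{thm:uniform}).
\end{itemize}

\subsection{Related Works}

\paragraph{Metric algebraic geometry of neural networks}
The ED degree is due to \citet{draisma}, and \citet{adm} proposed it as a measure
of verification complexity. \citet{mullane} computes it for the decision boundaries
of scalar rank-one self-attention layers, and \citet{graziani} studies it for
varieties of functions represented by shallow networks. The last two works count
complex points, whereas we count real ones.

\paragraph{Zeros of random fields}
Integral formulas for expected numbers of zeros go back to \citet{kac} and
\citet{rice}; see \citet{aw} for a modern account. Our Lemma~\ref{lem:count} is a
standard case of the Kac--Rice formula, and we claim no novelty for it. We prove it
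by integrating over pairs of a system and one of its zeros, in the manner of
\citet{shubsmale}, which requires no hypothesis on degenerate zeros.

\paragraph{Critical points on random hypersurfaces}
For Kostlan polynomials, square-root laws for the critical points of a Morse
function on the zero set are proved by \citet{gw} and
\citet[Proposition~1]{bln}, and more general singularities are treated by
\citet{ls}. For $d\ge2$, the network limit is a different Gaussian ensemble.
Replacing the Lagrange multiplier by derivatives along the level sets is a known
device. It appears in \citet{bln} and, for the distance function and stationary
fields, in \citet[Lemma~3.2]{wigman}. Those two proofs use local frames, defined
away from the critical points of the Morse function. We use the same device, but
choose a single frame that extends over the test point and over infinity, so that
compactness replaces all estimates in the input variables.

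\section{Critical Points as Zeros on a Cube}\label{sec:cube}

\paragraph{Notation}
Throughout, $n,d\ge1$ are integers and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is
Euclidean for vectors and Frobenius for matrices, and
$\|X\|_{L^p}=(\E|X|^p)^{1/p}$ for random variables. For a standard Gaussian $Z$ we
put $m_k:=\E[Z^{2k}]$, so that $m_0=1$ and $m_k=(2k-1)m_{k-1}$. A \emph{form} is a
homogeneous polynomial of degree $d$ on $\R^{n+1}$. For $x\in\R^n$ we write
$\hat x:=(1,x/\sqrt n)\in\R^{n+1}$.

\subsection{Infinite-Width Polynomial Networks}

We work with the model of \citet[Appendix~F.4]{adm}. Consider the network
$h^{-1/2}\sum_{k=1}^h a_k(w_k^\top x+b_k)^d$ with independent parameters
$a_k,b_k\sim\mathcal N(0,1)$ and $w_k\sim\mathcal N(0,I_n/n)$. Its limit as
$h\to\infty$ is the \emph{neural network Gaussian process} (NNGP)
\citep{neal,lee}, the centered Gaussian process $f$ with kernel
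\[
  \E[f(x)f(x')]=\E\big[(w_1^\top x+b_1)^d(w_1^\top x'+b_1)^d\big].
\]
The vector $z:=(b_1,\sqrt n\,w_1)$ is standard Gaussian in $\R^{n+1}$, and
$w_1^\top x+b_1=z^\top\hat x$. Thus a single neuron is the random form
$p_z(y):=(z^\top y)^d$, evaluated at $\hat x$. Let $P$ be the random form whose
coefficient vector is centered Gaussian with the same second moments as that of
$p_z$. Equivalently,
\begin{equation}\label{eq:neuron}
  \E[\ell(P)\,\ell'(P)]=\E[\ell(p_z)\,\ell'(p_z)]
  \qquad\text{for all linear functionals $\ell,\ell'$ on forms.}
\end{equation}
Taking $\ell$ and $\ell'$ to be evaluations shows that the NNGP is
$f(x)=P(\hat x)$.

Fix a test point $\xi\in\R^n$. The number of real critical points of the distance
from $\xi$ to the decision boundary $\{f=0\}$ is
\[
  \Nd(\xi):=\#\big\{(x,\lambda)\in\R^n\times(\R\setminus\{0\}) :
  f(x)=0,\ \ x-\xi+\lambda\nabla f(x)=0\big\},
\]
and $\E[\Nd(\xi)]$ is the \emph{expected real ED degree}.

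\subsection{Homogeneous Polar Coordinates}

For $s\in\R^n$ and $j\in[n-1]$, let $R_j$ be the rotation of $\R^n$ by the angle
$s_j$ in the coordinate plane $(j,j+1)$. Let $q_1,\dots,q_n$ be the columns of
$R_{n-1}\cdots R_1$, with $q_1=1$ if $n=1$. They form an orthonormal basis, and
$q_1=(\cos s_1,\ \sin s_1\cos s_2,\ \dots)$ is the usual parametrization of the unit
sphere. Hence every $x\in\R^n$ can be written as
\begin{equation}\label{eq:polar}
  x=\xi+\sqrt n\,\tan(s_n)\,q_1
  \qquad\text{with } s\in U:=[0,2\pi)^n,\quad \cos s_n\ne0.
\end{equation}
This representation is not unique, which is harmless for an upper bound. Define
\[
  u_1:=\cos(s_n)\,\hat\xi+\sin(s_n)\,(0,q_1),
  \qquad u_i:=(0,q_i)\quad(2\le i\le n).
\]
Since $\hat\xi,(0,q_1),\dots,(0,q_n)$ is a basis of $\R^{n+1}$, the vectors
$u_1,\dots,u_n$ are linearly independent for \emph{every} $s$. This includes the
test point ($\sin s_n=0$) and infinity ($\cos s_n=0$). Applying Gram--Schmidt to
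them gives an orthonormal frame
\[
  E(s)=(e_1(s),\dots,e_n(s))\in\R^{(n+1)\times n},
\]
which is smooth on all of $\R^n$ and does not depend on $d$. Define the Gaussian
field $G:\R^n\to\R^n$ by
\[
  G_i(s):=\frac{\nabla P(e_1)^\top e_i}{d\,\sigma_i},
  \qquad \sigma_1:=\sqrt{m_d},\qquad \sigma_i:=\sqrt{m_{d-1}}\quad(2\le i\le n).
\]
Its zeros account for all critical points.

\begin{restatable}{proposition}{propframe}\label{prop:frame}
  Almost surely, $\Nd(\xi)\le\#\{s\in U: G(s)=0\}$.
\end{restatable}

See Appendix~\ref{app:cube} for the proof.

\begin{example}
  For $n=2$ and $\xi=0$, the frame is
  \[
    e_1=(\cos s_2,\ \sin s_2\cos s_1,\ \sin s_2\sin s_1),\qquad
    e_2=(0,\ -\sin s_1,\ \cos s_1).
  \]
  The field $G$ detects tangencies between the spherical curve $\{P=0\}$ and the
  circles of latitude. As a function of the point $e_1$, the direction $e_2$ is
  discontinuous at the pole. As a function of $s$, it is smooth.
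\end{example}

\section{Expected Real ED Degree}

Two questions remain:
\begin{enumerate}[label=(\roman*), leftmargin=2em]
  \item How fast can the expected number of zeros of $G$ grow with $d$?
  \item Can it be made arbitrarily large by moving the test point, relative to
  this rate?
\end{enumerate}

\subsection{The Square-Root Bound}\label{sec:bound}

Answering the first question gives the theorem that we set out to prove.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
  For every $n\ge1$ and $\xi\in\R^n$, there is a constant $C_{n,\xi}$ such that
  \[
    \E[\Nd(\xi)]\le C_{n,\xi}\,d^{n/2}\qquad\text{for all } d\ge1.
  \]
\end{restatable}

This is Theorem~3.11 of \citet{adm}. The degree enters our proof only through the
next statement, in which $\partial_v$ denotes the derivative with respect to $s$ in
the direction $v$.

\begin{restatable}{proposition}{propmoments}\label{prop:moments}
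  For all $s,v\in\R^n$, the vector $G(s)$ is standard Gaussian in $\R^n$, and
  \[
    \|\partial_vG_i(s)\|_{L^2}\le4\sqrt d\,\|\partial_vE(s)\|
    \qquad\text{for all } i\in[n].
  \]
\end{restatable}

For a field with standard Gaussian values, bounds on the first derivatives suffice
to bound the expected number of zeros.

\begin{restatable}{lemma}{lemcount}\label{lem:count}
  Let $G(s)=A(s)\gamma$, where $\gamma$ is standard Gaussian in $\R^N$, $N>n$, and
  $A:\R^n\to\R^{n\times N}$ is smooth with $AA^\top=I_n$. Let $M(s)$ be the
  $n\times n$ matrix with columns $(\partial_jA)(I_N-A^\top A)\gamma$. Then, for
  every Borel set $S\subseteq\R^n$,
  \[
    \E\big[\#\{s\in S:G(s)=0\}\big]=\int_S\rho(s)\,\mathrm ds,
    \qquad \rho(s):=(2\pi)^{-n/2}\,\E|\det M(s)|.
  \]
  Moreover, there is a constant $\kappa_n$, depending only on $n$, such that for
  every $s$ and every orthonormal basis $v_1,\dots,v_n$ of $\R^n$,
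  \[
    \rho(s)\le\kappa_n\prod_{j=1}^n\max_{i\in[n]}\|\partial_{v_j}G_i(s)\|_{L^2}.
  \]
\end{restatable}

The derivatives of $E$ are bounded on the cube, so $\rho=O(d^{n/2})$ there, and
Theorem~\ref{thm:main} follows. The proofs are in Appendix~\ref{app:bound}.

\begin{example}
  For $n=1$ the method is exact. Here $AA^\top=1$ gives $A'A^\top=0$, so $M=G'$. By
  \eqref{eq:first} below, $M$ has standard deviation $d\,\|e_1'\|/\sqrt{2d-1}$. As
  $s$ runs over $[0,\pi)$, the point $e_1$ traverses a half circle once, and the
  zeros of $G$ almost surely correspond bijectively to the real roots of $f$. The
  expected number of roots is therefore
  \[
    \frac1{\sqrt{2\pi}}\cdot\sqrt{\frac2\pi}\cdot\frac d{\sqrt{2d-1}}\cdot\pi
    =\frac d{\sqrt{2d-1}},
  \]
  the value found by \citet[Proposition~3.12]{adm}.
\end{example}

\subsection{Dependence on the Test Point}\label{sec:uniform}

The derivatives of $E$ can be large when $\xi$ is far from the origin. With a better
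choice of basis in Lemma~\ref{lem:count}, however, only the $n$-dimensional volume
swept out by $E$ matters. This volume is bounded because the frames form a bounded
semialgebraic family. The second question thus has a negative answer.

\begin{restatable}{theorem}{thmuniform}\label{thm:uniform}
  For every $n\ge1$, there is a constant $C_n$ such that
  $\E[\Nd(\xi)]\le C_n\,d^{n/2}$ for all $d\ge1$ and all $\xi\in\R^n$.
\end{restatable}

The proof, in Appendix~\ref{app:uniform}, is not needed for Theorem~\ref{thm:main}.
By Fubini's theorem, the same bound holds for a test point drawn from any
distribution, independently of the network.

\section{Conclusion}

We derived the square-root bound by separating the geometry of the distance problem
from the randomness of the network. The geometry is contained in a frame that does
not depend on the degree, and the randomness reduces to the moments of one neuron.
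The same separation yields a constant that is uniform in the test point.

We have not optimized the dependence on $n$, and we prove no lower bound for
$n\ge2$. The questions of \citet{adm} on the expected real ED degree of deep
networks and attention modules also lie outside our argument, which relies on the
single-neuron identity \eqref{eq:neuron}.

\appendix

\section{Critical Points as Zeros on a Cube}\label{app:cube}

\subsection{Proof of Proposition~\ref{prop:frame}}

\propframe*

\begin{proof}
  Almost surely $f(\xi)\ne0$, since $f(\xi)$ has variance
  $m_d\|\hat\xi\|^{2d}>0$. Then every critical pair $(x,\lambda)$ has $x\ne\xi$, so
  $\nabla f(x)\ne0$ and $\lambda$ is determined by $x$. Write $x$ as in
  \eqref{eq:polar}. Since $s$ determines $x$, it suffices to show that $G(s)=0$.

  We have $u_1=\cos(s_n)\,\hat x$, and $\nabla f(x)=(\xi-x)/\lambda$ is a multiple
  of $q_1$. Euler's identity and the chain rule give
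  \[
    \nabla P(\hat x)^\top u_1=d\cos(s_n)\,f(x)=0,\qquad
    \nabla P(\hat x)^\top u_i=\sqrt n\,\nabla f(x)^\top q_i=0\quad(2\le i\le n).
  \]
  By homogeneity, $\nabla P(e_1)$ is a multiple of $\nabla P(\hat x)$. It is
  therefore orthogonal to the span of $u_1,\dots,u_n$, which contains
  $e_1,\dots,e_n$.
\end{proof}

\section{The Square-Root Bound}\label{app:bound}

\subsection{Proof of Proposition~\ref{prop:moments}}

\propmoments*

\begin{proof}
  Both $G_i(s)$ and $\partial_vG_i(s)$ are linear functionals of $P$. By
  \eqref{eq:neuron}, we may compute their second moments with $p_z$ in place of
  $P$. This replaces $G_i$ by
  \[
    g_i=Z_1^{d-1}Z_i/\sigma_i,\qquad\text{where } Z_i:=z^\top e_i.
  \]
  The $Z_i$ are independent standard Gaussians, so $\E[g_ig_j]=\delta_{ij}$. Hence
  the centered Gaussian vector $G(s)$ is standard.

  Write a dot for $\partial_v$ and put $r:=\|\dot E\|$. Each
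  $\dot Z_i=z^\top\dot e_i$ is centered Gaussian with variance at most $r^2$. Since
  $\|e_1\|=1$, we have $\dot e_1\perp e_1$, so $Z_1$ is independent of
  $(\dot Z_1,Z_2,\dots,Z_n)$. From $\dot g_1=d\,Z_1^{d-1}\dot Z_1/\sqrt{m_d}$ we get
  \begin{equation}\label{eq:first}
    \|\dot g_1\|_{L^2}=\frac d{\sqrt{2d-1}}\,\|\dot e_1\|\le\sqrt d\,r.
  \end{equation}
  For $i\ge2$, the product rule gives
  \[
    \dot g_i=\frac{(d-1)Z_1^{d-2}\dot Z_1Z_i}{\sqrt{m_{d-1}}}
    +\frac{Z_1^{d-1}\dot Z_i}{\sqrt{m_{d-1}}}.
  \]
  The first term is absent if $d=1$. Otherwise, by independence and
  Cauchy--Schwarz, its second moment is
  \[
    \frac{(d-1)^2}{2d-3}\,\E[\dot Z_1^2Z_i^2]\le d\cdot3r^2.
  \]
  In the second term, write $\dot Z_i=cZ_1+W$ with $W$ centered and independent of
  $Z_1$, so that $c^2+\E[W^2]\le r^2$. The second moment of this term is
  $(2d-1)c^2+\E[W^2]\le2d\,r^2$. Thus
  $\|\dot g_i\|_{L^2}\le(\sqrt3+\sqrt2)\sqrt d\,r\le4\sqrt d\,r$.
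\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}

We use the area formula \citep[Theorem~3.2.5]{federer}: if $\Psi$ is a $C^1$ map
from an open subset of $\R^N$ to $\R^N$, $T$ is a Borel subset of its domain, and
$\varphi\ge0$ is a Borel function, then
\begin{equation}\label{eq:area}
  \int_{\R^N}\#\big(T\cap\Psi^{-1}(y)\big)\,\varphi(y)\,\mathrm dy
  =\int_T\varphi(\Psi(t))\,|\det D\Psi(t)|\,\mathrm dt.
\end{equation}

\lemcount*

\begin{proof}
  Near any point, Gram--Schmidt provides a smooth $N\times(N-n)$ matrix $B(s)$ whose
  columns are an orthonormal basis of $\ker A(s)$. Both sides of the identity are
  countably additive in $S$, so we may assume that $B$ is defined on a neighborhood
  of $S$.

  Now $G(s)=0$ if and only if $\gamma=B(s)\eta$ for some, necessarily unique,
  $\eta\in\R^{N-n}$. So the zeros of $G$ in $S$ correspond bijectively to the
  preimages of $\gamma$ in $T:=S\times\R^{N-n}$ under $\Psi(s,\eta):=B(s)\eta$. Let
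  $M(s,\eta)$ be the matrix with columns $(\partial_jA)B\eta$. Differentiating
  $AB=0$ gives $A\,\partial_jB=-(\partial_jA)B$, and hence
  \[
    \begin{pmatrix}A\\B^\top\end{pmatrix}D\Psi
    =\begin{pmatrix}-M(s,\eta)&0\\ \ast&I_{N-n}\end{pmatrix}.
  \]
  The first factor is orthogonal, so $|\det D\Psi|=|\det M(s,\eta)|$. Let
  $\varphi_k$ be the standard Gaussian density on $\R^k$. Then
  $\varphi_N(B\eta)=(2\pi)^{-n/2}\varphi_{N-n}(\eta)$, and \eqref{eq:area} yields
  \[
    \E\big[\#\{s\in S:G(s)=0\}\big]
    =(2\pi)^{-n/2}\int_S\int_{\R^{N-n}}|\det M(s,\eta)|\,
    \varphi_{N-n}(\eta)\,\mathrm d\eta\,\mathrm ds.
  \]
  The inner integral is $\E|\det M(s)|$, because $B^\top\gamma$ is standard Gaussian
  and $BB^\top=I_N-A^\top A$.

  For the inequality, the matrix with columns $M(s)v_1,\dots,M(s)v_n$ has
  determinant $\pm\det M(s)$. Its $(i,j)$ entry is
  $(\partial_{v_j}A_i)BB^\top\gamma$, where $A_i$ is the $i$th row of $A$. As
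  $BB^\top$ is an orthogonal projection, this entry is a centered Gaussian with
  standard deviation at most $\|\partial_{v_j}A_i\|=\|\partial_{v_j}G_i\|_{L^2}$.
  Expand the determinant into $n!$ products, each with one factor from each column.
  By H\"older's inequality, the expected absolute value of a product is at most the
  product of the $L^n$ norms of its factors. This gives the claim with
  $\kappa_n=(2\pi)^{-n/2}\,n!\,\E|Z|^n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\thmmain*

\begin{proof}
  The coefficient vector of $P$ is a linear image of a standard Gaussian
  $\gamma\in\R^N$, where $N=\binom{n+d}{d}>n$. So $G(s)=A(s)\gamma$ with $A$ smooth,
  and $AA^\top=I_n$ by Proposition~\ref{prop:moments}. Let $L$ be the maximum of
  $\|\partial_jE(s)\|$ over $j\in[n]$ and $s\in[0,2\pi]^n$. It is finite by
  compactness and depends only on $n$ and $\xi$. Propositions~\ref{prop:frame}
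  and~\ref{prop:moments} and Lemma~\ref{lem:count}, with the standard basis, give
  \[
    \E[\Nd(\xi)]\le\int_U\rho(s)\,\mathrm ds
    \le(2\pi)^n\,\kappa_n\,(4L)^n\,d^{n/2}.\qedhere
  \]
\end{proof}

\section{Dependence on the Test Point}\label{app:uniform}

\subsection{Proof of Theorem~\ref{thm:uniform}}

We use uniform finiteness \citep[Chapter~3]{vdd}: if $X\subseteq\R^a\times\R^b$ is
semialgebraic, then the finite sets among the fibers $\{t:(y,t)\in X\}$,
$y\in\R^a$, have bounded cardinality. Bounding a volume through the fibers of
coordinate projections is a standard argument in tame geometry; see \citet{yc}.

\thmuniform*

\begin{proof}
  Regard $E$ as a map into $\R^{n(n+1)}$. For each $s$, take an orthonormal
  eigenbasis $v_1,\dots,v_n$ of $DE^\top DE$. By the Cauchy--Binet formula,
  \[
    \prod_{j=1}^n\|\partial_{v_j}E\|=\sqrt{\det(DE^\top DE)}\le\sum_I|\det DE_I|,
  \]
  where $E_I:\R^n\to[-1,1]^n$ runs over all choices of $n$ entries of $E$. Using
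  this basis in the proof of Theorem~\ref{thm:main}, we obtain
  \[
    \E[\Nd(\xi)]\le4^n\kappa_n\,d^{n/2}\sum_I\int_U|\det DE_I|\,\mathrm ds.
  \]
  It remains to bound each integral independently of $\xi$. By \eqref{eq:area},
  \[
    \int_U|\det DE_I|\,\mathrm ds
    =\int_{[-1,1]^n}\#\{s\in U:E_I(s)=y\}\,\mathrm dy.
  \]
  The left side is finite, so almost every fiber on the right is finite. The map
  $s\mapsto t=(\cos s_j,\sin s_j)_{j\in[n]}$ is a bijection from $U$ onto a product
  of $n$ circles. The entries of $E$ are obtained from $\xi$ and $t$ by arithmetic
  operations and square roots of positive numbers. Hence the set of triples
  $(\xi,y,t)$ with $E_I=y$ is semialgebraic. Its finite fibers over $(\xi,y)$ have
  at most $k_n$ points, where $k_n$ can be chosen to depend only on $n$. Each
  integral is therefore at most $2^nk_n$, and we may take
  $C_n=8^n\kappa_nk_n\binom{n(n+1)}{n}$.
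\end{proof}

\end{document}
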